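# MIS without coin flips: linear bounds for deterministic beeping

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cells in the developing fly select a maximal independent set (MIS) by a stochastic process. In the beeping model with collision detection, which abstracts this process, randomized algorithms need only $O(\log n)$ rounds. We show that unique identifiers cannot replace the coin flips. Every deterministic beeping algorithm for MIS needs $(n-1)/2$ rounds on some graph with $n$ nodes, and $\Delta/2$ rounds on some graph of maximum degree at most $\Delta$. This holds even with collision detection, simultaneous wake-up and identifiers $1,\dots,n$.

We also present two deterministic algorithms that use no collision detection. They assume simultaneous wake-up and identifiers from a known range $\{1,\dots,N\}$. The first takes $(1+\varepsilon)n+O(\log^3N)$ rounds for any fixed $\varepsilon>0$. The second takes $O(\Delta\log^7N)$ rounds, whereas the best previous bound was quadratic in $\Delta$. For $N$ polynomial in $n$, the deterministic complexity of the problem is therefore $\Theta(n)$, and as a function of the degree it is $\Delta$ up to a factor polylogarithmic in $n$. The same two conclusions hold for radio networks with collision detection. Finally, deterministically beeping an independent set that is only within distance $\beta$ of every node still needs $\Omega(n^{1/(6\beta)})$ rounds.

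## 1 Introduction

Many biological systems reach an orderly outcome through random local decisions. A well studied example is the selection of the cells that become sensory bristles in the fly. A selected cell inhibits the cells that touch it, and in the end every cell is either selected or inhibited. The selected cells thus form a maximal independent set (MIS) of the contact graph [2].

Afek, Alon and Bar-Joseph [1] captured the communication available to these cells in the *fly model*, a version of the beeping model [7]. A node does not know its neighbors. It can emit a unary signal, and it can sense whether at least one neighbor has done so. They showed that these means suffice to select an MIS in $O(\log^2n)$ rounds. They also proved a matching lower bound for algorithms in which all nodes flip coins with the same probability in each round. Without that restriction, $O(\log n)$ rounds suffice [19].

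This leaves a more basic question about the coins. Identical cells obviously need them, since nothing else tells two cells apart. Is that their only role? In message passing networks it essentially is: once nodes have unique identifiers, an MIS can be found deterministically in polylogarithmic time [16]. In the beeping model with identifiers, the best known deterministic algorithm takes $\Delta^2\,\mathrm{polylog}\,n$ rounds on graphs of maximum degree $\Delta$ [10]. To our knowledge, no published lower bound excludes $O(\log n)$ rounds.

In this paper we determine the deterministic complexity, up to a constant factor in terms of $n$ and up to a polylogarithmic factor in terms of $\Delta$, for identifiers of polynomial size. Our main result, in Section 6, is the following.

> Every deterministic beeping algorithm for MIS needs at least $(n-1)/2$ rounds on some $n$-node graph, and at least $\Delta/2$ rounds on some $n$-node graph of maximum degree at most $\Delta$, for every $\Delta<n$.

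The bound holds with collision detection, simultaneous wake-up and identifiers $1,\dots,n$. In this setting there is a trivial sequential algorithm, in which node $i$ joins the MIS and beeps in round $i$ unless it has already heard a beep. All nodes know their output after $n-1$ rounds. So in the worst case, deterministic parallelism gains at most a factor of two, while coin flips give an exponential gain. The proof also gives linear lower bounds for radio networks with collision detection and messages of unbounded length.

We complement the lower bound with two algorithms for identifiers from a known range $\{1,\dots,N\}$. Neither needs collision detection or knowledge of $n$ or $\Delta$. In Section 4 we give an algorithm that takes $(1+\varepsilon)n+O(\log^3N)$ rounds for any fixed $\varepsilon>0$, so that a loose range costs only an additive term. In Section 5 we reduce the dependency on the degree from quadratic to nearly linear, with $O(\Delta\log^4\Delta\log^3N)$ rounds for $\Delta\ge2$. The degree can be replaced here by the arboricity. These round counts are for simultaneous wake-up, and they grow by a factor of three under the wake-up rule of [1]. Both algorithms use tables whose existence we prove by the probabilistic method, and we do not bound local computation.

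In Section 7 we allow wider spacing between the selected nodes. If every node only has to be within distance $\beta$ of the independent set, a deterministic beeping algorithm still needs $\Omega(n^{1/(6\beta)})$ rounds. For identifiers of polynomial size it follows that polylogarithmic time is possible exactly when $\beta=\Omega(\log n/\log\log n)$.

## 2 Related work

The beeping model is due to Cornejo and Kuhn [7]. Randomized MIS algorithms for several of its variants appear in [1, 2, 3]. Scott, Jeavons and Xu [19] obtained $O(\log n)$ rounds with collision detection, and Afek et al. [3] obtained $O(\log^2n)$ rounds without it, given synchronized clocks. The latter paper also proves a polynomial lower bound. That bound depends on an adversary who keeps waking up new nodes and on nodes that know nothing about the network size. Ours uses neither assumption.

For deterministic algorithms, Schneider and Wattenhofer [18] showed that identifiers and carrier sensing give an MIS in $O(\log n)$ rounds on growth-bounded graphs. For general graphs, Beauquier, Burman, Dufoulon and Kutten [6] gave an $O(\Delta^2\log n+\Delta^3)$ algorithm. Garncarek, Kowalski, Kutten and Mosteiro [10] improved this to $\Delta^2\,\mathrm{polylog}\,n$ by simulating message passing algorithms. Their work is the closest to ours. A general simulation of this kind cannot be subquadratic in $\Delta$, by a lower bound of Davies [8].

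Lower bounds such as those of [8] count the bits that must reach a node. Similarly, the adversary argument of Greenberg and Winograd [12] for a shared channel concerns a task in which every station has to be heard. In the MIS problem a node outputs one bit, and most nodes never have to be heard. We start instead from the *broadcast failure* of [1]: a round makes no progress in a complete bipartite graph if nobody beeps, or if both sides do. In [1] such failures occur by chance in disjoint bipartite graphs. We nest the bipartite graphs and force a failure in every round.

Our algorithms combine several known tools. These are the ruling set procedure of [4, 17], list-disjunct families from group testing [9, 13], dispersers [20], and Kuhn's defective version [14] of Linial's color reduction [15]. Splitting a graph greedily along a defective coloring is an idea of Barenboim and Elkin [5]. Splitting repeatedly, with a small average loss at each level, follows Ghaffari and Kuhn [11]. We prove all the statements that we use.

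## 3 Model

The network is an arbitrary undirected graph with $n$ nodes. We write $\Gamma[v]$ for the set consisting of $v$ and its neighbors, $e(U)$ for the number of edges inside a set $U$, and $[N]$ for $\{1,\dots,N\}$. Logarithms are to base 2. Our assumptions are as follows.

1. Synchronous rounds: All nodes start in the same round. Other wake-up rules are discussed below.

2. Identifiers: Nodes have distinct identifiers in $[N]$, where $N\ge2$, and we identify a node with its identifier. A node knows its identifier and $N$, and nothing about its neighbors. In the lower bounds $N=n$, and the nodes know this.

3. Beeping: In each round a node either beeps or stays silent. A silent node learns whether at least one of its neighbors beeped.

4. Collision detection: With collision detection, a beeping node also learns whether a neighbor beeped. The lower bounds allow this and the algorithms do not use it. Call a round *noisy for $v$* if some node of $\Gamma[v]$ beeps. Every node can tell which rounds are noisy for it without collision detection, and the algorithms use only this information.

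5. No coin flips: The actions and the output of a node are functions of its initial knowledge and of its *history*, the sequence of things it has received. Memory and local computation are unrestricted.

An algorithm takes $T$ rounds if every node knows its output after round $T$.

In [1], nodes wake up at arbitrary times or upon hearing a beep. Simultaneous wake-up is a special case, so our lower bounds apply there. Our algorithms carry over by the method of [1, Section 4]. An initial wake-up beep puts the clocks of neighbors within one round of each other. Each round is then replaced by three, with any beep sent in the middle one. Time is counted for each node from its own wake-up.

### 3.1 Basic procedures

**Joining.** Initially all nodes are *active*. In a *join step*, an independent set of active nodes enters the MIS and beeps, and every node for which this round is noisy becomes inactive. Our algorithms add nodes to the MIS only in join steps. The selected set is therefore always independent, and it is maximal once no active node remains.

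**Knock-out.** The nodes of a set $X$ hold distinct binary words of equal length. In round $j$, each remaining node whose $j$th bit is 1 beeps. A remaining node whose $j$th bit is 0 quits if it hears a beep.

**Lemma 1** *The survivors of a knock-out are independent. If every word has at most $w$ ones, then every node of $X$ is within distance $w$ of a survivor.*

**Proof.** Two neighbors that both remain after round $j$ agree on their first $j$ bits. Since the words are distinct, the survivors are independent.

Suppose $u_0$ quits in round $j_1$ on hearing $u_1$, which quits in round $j_2>j_1$ on hearing $u_2$, and so on. Then $u_{i+1}$ agrees with $u_i$ before position $j_{i+1}$ and has a 1 in that position. By induction, $u_i$ has ones in positions $j_1,\dots,j_i$. The sequence therefore reaches a survivor within $w$ steps. ∎

**Listing.** The third procedure tells a node who its neighbors are, up to a few false names.

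**Lemma 2** *For integers $1\le f\le k$ there are sets $S_1,\dots,S_m\subseteq[N]$, with $m=O((k^2/f)\log N)$, such that for all disjoint $A,B\subseteq[N]$ with $|A|\le k$ and $|B|=f$, some $S_i$ meets $B$ and misses $A$.*

**Proof.** Put each element in each set independently with probability $1/(2k)$. A given set misses $A$ with probability at least $1/2$. Independently, it meets $B$ with probability at least $f/(4k)$. There are at most $(N+1)^{2k}$ pairs $(A,B)$, and $(N+1)^{2k}e^{-mf/(8k)}<1$ for $m=\lceil17k^2\ln(N+1)/f\rceil$. ∎

For $0<\delta\le1$, the procedure $\mathrm{List}(X,k,\delta)$ uses these sets with $f=\lceil\delta k\rceil$. A node $x\in X$ beeps in round $i$ if $x\in S_i$. Each node $v$ then forms the list

$$L_v=\{y\in[N]:\text{ every round } i \text{ with } y\in S_i \text{ was noisy for } v\}.$$

This takes $O(k\delta^{-1}\log N)$ rounds. Writing $A=X\cap\Gamma[v]$, we have

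$$A\subseteq L_v,\qquad\text{and}\qquad |L_v\setminus A|<\delta k\ \text{ whenever }\ |A|\le k. \tag{1}$$

The inclusion is immediate. If $L_v\setminus A$ contained a set $B$ of size $f$, Lemma 2 would give a round that is not noisy for $v$ and that excludes an element of $B$ from $L_v$. Hence $|L_v\setminus A|\le f-1<\delta k$.

These sets, like the functions in Lemmas 3 and 5 below, do not depend on the graph. All nodes use the lexicographically first valid choice.

## 4 MIS algorithm with a linear number of rounds

A knock-out on the identifiers, followed by a join step, removes at least one node. Repeating this gives an MIS in $O(n\log N)$ rounds. To save the logarithmic factor, we admit to the knock-out only nodes that are sure to remove many others.

Suppose that every active node beeps at most once during $r$ rounds. A node for which almost all these rounds are noisy then has almost $r$ active nodes around it. Any single assignment of identifiers to rounds may hide a large neighborhood in a few rounds, so we need several assignments.

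Fix $0<\varepsilon\le1$ and set

$$\eta=\frac\varepsilon4,\qquad \lambda=\lceil\log N\rceil,\qquad s=\Big\lceil\frac{2\log N}{\eta}\Big\rceil,\qquad r=\Big\lceil\frac{2s+\lambda+1}{\eta}\Big\rceil,\qquad K=\Big\lceil\frac{2r}{\eta}\Big\rceil .$$

In this section the constants in $O(\cdot)$ depend on $\varepsilon$. Thus $s$, $r$ and $K$ are $O(\log N)$.

**Lemma 3** *There are functions $\varphi_1,\dots,\varphi_s:[N]\to[r]$ such that every $A\subseteq[N]$ with $|A|\ge K$ satisfies $|\varphi_i(A)|\ge(1-\eta)r$ for some $i$.*

**Proof.** Choose the functions uniformly and independently, and fix a set $A$ of size $K$. By a union bound over the possible images, one function fails on $A$ with probability at most $2^r(1-\eta)^K\le2^{r-\eta K}\le2^{-\eta K/2}$. All $s$ functions fail with probability at most $N^{-K}$, and there are fewer than $N^K$ sets of size $K$. ∎

To test a function, a node needs all its active neighbors to use it. Each node $v$ keeps an index $i(v)$, the function that it wants to test next. Conflicting requests are resolved in favor of the smaller index. The algorithm is given in Figure 1. Only active nodes take part in it.

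---

Initially $i(v)=1$. Repeat the following phase, and run the cleanup after every $P$ phases. The cleanup and $P$ are defined below.

**Exchange 1** ($s$ rounds). Each node $v$ with $i(v)\le s$ beeps in round $i(v)$. Each node $u$ lets $j(u)$ be the first round that is noisy for it, if there is one.

**Exchange 2** ($s$ rounds). Each node $u$ for which $j(u)$ is defined beeps in round $j(u)$. A node $v$ with $i(v)\le s$ is *served* if no round of this exchange before round $i(v)$ is noisy for it.

**Exchange 3** ($r$ rounds). Each node $u$ for which $j(u)$ is defined beeps in round $\varphi_{j(u)}(u)$. A node is *rich* if at least $(1-\eta)r$ of these rounds are noisy for it. A node that is served and not rich increases its index by 1.

**Exchange 4** ($\lambda+1$ rounds). The rich nodes run a knock-out on their identifiers, written with $\lambda$ bits. The survivors perform a join step.

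Figure 1: Algorithm 1, a deterministic MIS algorithm with a linear number of rounds.

---

**Lemma 4** *The following hold in every phase.*

*(a) If some node is rich, then at least $(1-\eta)r$ nodes become inactive.*

*(b) If no node is rich and the smallest index of an active node is at most $s$, then this smallest index increases.*

*(c) If $v$ is active and $i(v)=s+1$, then $\Gamma[v]$ contains fewer than $K$ active nodes.*

**Proof.** Let $A(v)$ be the set of active nodes in $\Gamma[v]$.

(a) Every node beeps at most once in exchange 3, so a rich node $v$ has $|A(v)|\ge(1-\eta)r$. By Lemma 1, some rich node joins the MIS.

(b) If $i(v)\le s$, then every $u\in A(v)$ has $j(u)\le i(v)$. Hence $v$ is served exactly when $j(u)=i(v)$ for all $u\in A(v)$. Each $j(u)$ is the index of some active node, so all nodes with the smallest index are served. None of them is rich, so they all increase their index.

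(c) When $v$ increased its index from $i$ to $i+1$, all of $A(v)$ used $\varphi_i$, and so $|\varphi_i(A(v))|<(1-\eta)r$. The set $A(v)$ only shrinks, so this inequality now holds for all $i\le s$. Lemma 3 gives $|A(v)|<K$. ∎

The *cleanup* removes the set $X$ of active nodes with index $s+1$. It first runs $\mathrm{List}(X,K,1/K)$, which uses sets $S_1,\dots,S_m$ with $f=1$ and $m=O(K^2\log N)=O(\log^3N)$. By (1) and Lemma 4(c), each $v\in X$ learns its neighbors in $X$ exactly.

Each $v\in X$ then picks an $i$ such that $S_i$ contains $v$ and none of these neighbors. Such an $i$ exists by Lemma 2 with $B=\{v\}$. Neighbors pick different values. In $m$ further rounds, for $i=1,\dots,m$, the nodes that picked $i$ and are still active perform a join step. After these $2m$ rounds all of $X$ is inactive. We set $P=\lceil2m/(\eta r)\rceil$.

**Theorem 1** *For every fixed $0<\varepsilon\le1$, Algorithm 1 computes an MIS of any $n$-node graph with identifiers in $[N]$, deterministically and without collision detection, in $(1+\varepsilon)n+O(\log^3N)$ rounds.*

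**Proof.** The smallest index of an active node never decreases. By Lemma 4(a) and (b), after at most $n/((1-\eta)r)+s$ phases every active node has index $s+1$. The next cleanup leaves no active node.

A phase takes $r+2s+\lambda+1\le(1+\eta)r$ rounds, and the cleanups add $2m/P\le\eta r$ rounds per phase. The total is at most

$$\Big(\frac{n}{(1-\eta)r}+s+P\Big)(1+2\eta)r=\frac{1+2\eta}{1-\eta}\,n+O(\log^3N),$$

and $(1+2\eta)/(1-\eta)\le1+\varepsilon$. ∎

## 5 Reducing the dependency on the degree

The cleanup takes time quadratic in the degree. It identifies all neighbors exactly, and it then uses quadratically many join steps. Lists with a small fraction of false names are much cheaper, and we now show that they suffice.

We split the active nodes into two sets so that about half of the edges cross between them, and treat the two sets one after the other. Each split halves the average degree, and with it the cost of listing. Every level of the recursion therefore costs about the same. A node whose degree does not fall fast enough is dropped and tries again later. Dropping such a node removes many edges, so few nodes are dropped.

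To split a set, its nodes choose sides in turns. The next lemma provides a small number of turns such that few neighbors share one.

**Lemma 5** *For every integer $R\ge2$ there are $q=O(R\log N)$ functions $g_1,\dots,g_q:[N]\to[2R]$ such that any two distinct identifiers have the same value under at most $q/R$ of them.*

**Proof.** Take $q=\lceil12R\ln N\rceil$ independent random functions. For a fixed pair, the number of agreements is binomial with mean $q/(2R)$. By the Chernoff bound it exceeds $q/R$ with probability at most $e^{-q/(6R)}\le N^{-2}$. There are fewer than $N^2$ pairs. ∎

The algorithm is given in Figure 2. It uses Lemma 5 with $R=1/\delta$. Every call runs for a fixed number of rounds, even if its set is empty, so all nodes know which call is in progress. All active nodes listen to every join step. A node that becomes inactive continues to take part in the listing and splitting until the outermost call ends.

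---

**for** $h=1,2,\dots$ **do:** set $\delta=1/(32h)$ and repeat the following $\lfloor\log N\rfloor+1$ times. Call $\mathrm{Select}(X,2^h)$, where $X$ is the set of active nodes, and then let the inactive nodes exit.

**Procedure** $\mathrm{Select}(X,k)$:

1. Run $\mathrm{List}(X,k,\delta)$. Let $X'=\{v\in X:|L_v|\le k\}$. The nodes of $X\setminus X'$ are *dropped*.
2. If $k=1$, the active nodes of $X'$ perform a join step, and the call returns.
3. Each $v\in X'$ picks the first $i$ that minimizes $|\{u\in L_v\setminus\{v\}:g_i(u)=g_i(v)\}|$. Its *color* is $(i,g_i(v))$.
4. Start with $X_0=X_1=\emptyset$. For each of the $2Rq$ colors in turn, run $\mathrm{List}(X_0,k,\delta)$ and $\mathrm{List}(X_1,k,\delta)$. Each node of that color then enters the set for which it obtained the shorter list, choosing $X_0$ in a tie.
5. Call $\mathrm{Select}(X_0,k/2)$ and then $\mathrm{Select}(X_1,k/2)$.

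Figure 2: Algorithm 2, a deterministic MIS algorithm that is nearly linear in the degree.

---

By (1), a node of $X'$ has at most $k-1$ neighbors in $X$. In particular $X'$ is independent when $k=1$, so the join step is legal.

**Lemma 6** *In every call,*

$$|X\setminus X'|\le\frac{4\,(e(X)-e(X'))}{k}.$$

*If $k>1$, then also*

$$e(X_0)+e(X_1)\le\frac{e(X')}2+\delta k|X'| .$$

**Proof.** Let $v$ be a dropped node and let $A=X\cap\Gamma[v]$. Either $|A|\ge k+1$, or (1) applies and gives $|A|>|L_v|-\delta k\ge k+1-\delta k$. In both cases $v$ has $|A|-1\ge k/2$ neighbors in $X$. The dropped nodes therefore touch at least $k|X\setminus X'|/4$ edges inside $X$. This is the first inequality.

For the second, let $v\in X'$. The quantity minimized in step 3 has average at most $|L_v|/R\le\delta k$ over $i$, by Lemma 5. It counts every neighbor that receives the same color as $v$. So at most $\delta k|X'|/2$ edges join nodes of the same color.

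Let $a_0$ and $a_1$ be the numbers of neighbors that $v$ has in $X_0$ and $X_1$ just before it chooses. Both are less than $k$, and $v$ is not yet in either set. If $v$ enters $X_j$, then (1) gives $a_j\le a_{1-j}+\delta k$, that is,

$$a_j\le\frac{a_0+a_1}{2}+\frac{\delta k}{2}.$$

Sum this over $v\in X'$. An edge whose ends have different colors is counted in $a_0+a_1$ exactly once, at its later end. It is counted in $a_j$ exactly when both ends enter the same set. Hence at most $e(X')/2+\delta k|X'|/2$ such edges lie inside $X_0$ or $X_1$. Adding the edges between nodes of the same color proves the claim. ∎

**Lemma 7** *The number of nodes dropped during $\mathrm{Select}(X,2^j)$, including its recursive calls, is at most $4e(X)/2^j+8\delta j|X|$.*

**Proof.** We use induction on $j$, with $k=2^j$. The case $j=0$ follows from Lemma 6. For $j>0$, the induction hypothesis and Lemma 6 bound the number dropped in the two recursive calls by

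$$\frac{8\,(e(X_0)+e(X_1))}{k}+8\delta(j-1)|X'|\ \le\ \frac{4e(X')}{k}+8\delta j|X'| .$$

Step 1 drops at most $4(e(X)-e(X'))/k$ more. ∎

**Theorem 2** *Let $d\ge2$, and suppose that $e(U)\le d|U|$ for every set $U$ of nodes. This holds, for example, if the maximum degree or the arboricity is at most $d$. With identifiers in $[N]$, Algorithm 2 computes an MIS deterministically, without collision detection and without knowing $d$, in $O(d\log^4d\,\log^3N)$ rounds.*

**Proof.** Consider an outermost call with $h=\lceil\log(16d)\rceil$. By Lemma 7 it drops at most $|X|/4+|X|/4$ nodes. A node that is not dropped reaches step 2 of a call with $k=1$, where it either is already inactive or joins the MIS. The call therefore at least halves the number of active nodes. After $\lfloor\log N\rfloor+1$ such calls none remains.

Apart from its recursive calls, $\mathrm{Select}(X,k)$ runs $O(\delta^{-2}\log N)$ listings of $O(k\delta^{-1}\log N)$ rounds each. The recursion from $k=2^h$ has $h+1$ levels, and the values of $k$ on each level sum to $2^h$. An outermost call thus takes $O(2^hh^4\log^2N)$ rounds. Multiplying by $O(\log N)$ and summing over $h\le\lceil\log(16d)\rceil$ gives the bound. ∎

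## 6 A round complexity lower bound

We prove the lower bound for a family of stronger channels. In the *$b$-channel*, where $b\ge1$ is an integer, a node may transmit an arbitrary message in each round. Every node receives, whether it transmits or not. If fewer than $b$ of its neighbors transmit, it receives their identifiers and messages. Otherwise it receives only the symbol "noise".

The 1-channel is the beeping model with collision detection. The 2-channel can simulate a radio network, with or without collision detection.

**Theorem 3** *A deterministic algorithm for the $b$-channel that computes an MIS in $T$ rounds on every graph with node set $[n]$ satisfies $T\ge(n-1)/(2b)$.*

The adversary builds the graph while the algorithm runs. In each round it commits to the positions of at most $2b$ nodes, chosen so that their transmissions hide those of all the uncommitted nodes. At the end it places the uncommitted nodes where no committed MIS node dominates them. They then have to find an MIS among themselves without ever having heard each other.

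**The graphs.** Two finite binary strings are *comparable* if one is a prefix of the other. This includes equal strings. We give every node $v$ a string $a(v)$, its *address*, and join two nodes exactly when their addresses are incomparable. Thus for every string $c$, the nodes whose addresses start with $c0$ are completely joined to those whose addresses start with $c1$.

A *configuration* consists of a tree and a set of *fixed* nodes. The tree is a finite nonempty set of strings, closed under taking prefixes, in which each string $c$ has both or neither of the children $c0$ and $c1$. Each fixed node has an address in the tree. The other nodes are *free*.

A *completion* of the configuration gives each free node an address that has a leaf of the tree as a prefix. This leaf is unique, and we call it the *leaf of the node*. Each completion defines a graph, and hence an execution of the algorithm. Since no string of the tree properly extends a leaf,

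$$\text{a free node with leaf } \ell \text{ is adjacent to a fixed node } u \iff a(u) \text{ is not a prefix of } \ell. \tag{2}$$

A configuration *hides round $t$* if the following holds in every completion: each node that has a free neighbor transmitting in round $t$ also has at least $b$ fixed neighbors transmitting in round $t$.

**Lemma 8** *Suppose that a configuration hides rounds $1,\dots,t$. Then the history of a fixed node through round $t$ is the same in all completions. The history of a free node through round $t$ depends only on its identifier and its leaf.*

**Proof.** We use induction on $t$, the case $t=0$ being trivial. By the induction hypothesis, each fixed node acts in round $t$ in the same way in all completions.

Consider any node $v$. If at least $b$ of its fixed neighbors transmit, it receives noise. Otherwise none of its free neighbors transmits, and it receives exactly the transmissions of its fixed neighbors. What $v$ receives is therefore determined by its set of fixed neighbors. For a fixed node this set does not depend on the completion. For a free node it depends only on the leaf, by (2). ∎

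A *refinement* of a configuration is a configuration that keeps all its fixed nodes and their addresses, and whose completions are all completions of the original. A refinement hides every round that the original hides.

**Lemma 9** *A configuration that hides rounds $1,\dots,t-1$ has a refinement, with at most $2b$ additional fixed nodes, that also hides round $t$.*

**Proof.** For a free node $x$ and a leaf $\ell$, call the pair $(x,\ell)$ *loud* if $x$ transmits in round $t$ in the completions in which its leaf is $\ell$. By Lemma 8 this is well defined, both for the given configuration and for each of its refinements. We apply the following operation $b$ times, each time to the current configuration.

1. If there is no loud pair, do nothing. Otherwise choose a loud pair $(x,\ell)$.
2. If no free node other than $x$ belongs to a loud pair, fix $x$ at address $\ell$.
3. Otherwise, among the loud pairs $(y,\ell')$ with $y\ne x$, choose one for which the longest common prefix $c$ of $\ell$ and $\ell'$ is shortest. If $\ell'\ne\ell$, fix $x$ at $\ell$ and $y$ at $\ell'$. If $\ell'=\ell$, add $\ell0$ and $\ell1$ to the tree, and fix $x$ at $\ell0$ and $y$ at $\ell1$.

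The operation produces a refinement, and the nodes that it fixes transmit in round $t$ in every completion. If it ever ends in step 1 or step 2, then no remaining free node transmits in round $t$ in any completion, and we are done.

Suppose that it ends in step 3. In both cases of that step, one of $a(x),a(y)$ starts with $c0$ and the other starts with $c1$. Consequently, a string that is comparable with both $a(x)$ and $a(y)$ is a prefix of $c$.

Take any completion of the new configuration, a free node $z$ that transmits in round $t$, and a neighbor $v$ of $z$. Before the operation, $z$ and its leaf formed a loud pair. By the choice of $c$, that leaf starts with $c$, and so does $a(z)$. Since $a(v)$ is incomparable with $a(z)$, it is not a prefix of $c$. Hence $v$ is adjacent to $x$ or to $y$.

If all $b$ operations end in step 3, they fix $b$ disjoint pairs of transmitting nodes. In every completion of the final configuration, a neighbor of a transmitting free node is adjacent to a member of each pair. So round $t$ is hidden. ∎

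**Proof of Theorem 3.** Suppose that $2bT\le n-2$. Start with no fixed nodes and the tree consisting of the empty string, and apply Lemma 9 for $t=1,\dots,T$. The resulting configuration hides all $T$ rounds and has at least two free nodes.

By Lemma 8, the set $I$ of fixed nodes that join the MIS is the same in all completions. It is independent, so the addresses of its members are pairwise comparable. There is therefore a leaf $\ell$ of which they are all prefixes.

Consider first the completion in which every free node has address $\ell$. The free nodes are pairwise nonadjacent, and by (2) none of them has a neighbor in $I$. By maximality, they all join the MIS.

Now give the smallest free node the address $\ell1$, and give all the other free nodes the address $\ell0$. Every free node still has leaf $\ell$, so by Lemma 8 they all still join the MIS. But the smallest free node is now adjacent to the others, a contradiction. Hence $2bT\ge n-1$. ∎

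### 6.1 Bounded degree and small error probability

**Corollary 1** *Let $1\le\Delta<n$. A deterministic algorithm for the $b$-channel that computes an MIS on every graph with node set $[n]$ and maximum degree at most $\Delta$ needs at least $\Delta/(2b)$ rounds, even if the nodes know $\Delta$.*

**Proof.** Leave all nodes outside $[\Delta+1]$ isolated and apply Theorem 3 to the nodes of $[\Delta+1]$. ∎

For $N$ polynomial in $n$, Theorems 1 and 3 place the deterministic complexity of beeping an MIS between $(n-1)/2$ and $(1+o(1))n$. Theorem 2 and Corollary 1 place it between $\Delta/2$ and $\Delta\,\mathrm{polylog}\,n$. A radio network with collision detection can run both of our algorithms, by treating a message or a collision as a beep. With $b=2$, we obtain the same orders of magnitude for that model.

The adversary makes few choices, so the proof also limits how reliable a fast randomized algorithm can be.

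**Corollary 2** *Let $1\le\Delta<n$ and $T\le(\Delta-1)/2$. Every randomized $T$-round beeping algorithm for MIS errs with probability at least $(\Delta+1)^{-4T-1}$ on some graph with node set $[n]$ and maximum degree at most $\Delta$. This holds even with collision detection and shared coins.*

**Proof.** Run the construction with $b=1$ on $\nu=\Delta+1$ nodes, leaving the others isolated. The tree never has more than $T+1\le\nu/2$ leaves. Each operation is described by at most two pairs of a node and a leaf, so it has at most $(\nu^2/2+1)^2\le\nu^4$ outcomes. The final leaf and one of the two completions can be chosen in at most $\nu$ ways.

This gives a family of at most $\nu^{4T+1}$ graphs, independent of the algorithm, such that every deterministic $T$-round algorithm errs on one of them. (If the set $I$ is not independent, any completion will do.) Averaging over the coins proves the claim. ∎

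## 7 Relaxing the spacing requirement

For an integer $\beta\ge1$, a *$\beta$-ruling set* is an independent set that has a member within distance $\beta$ of every node. An MIS is a 1-ruling set.

Write each identifier with $\beta$ digits in base $\lceil N^{1/\beta}\rceil$, and encode each digit by a block of $\lceil N^{1/\beta}\rceil$ bits containing a single 1. By Lemma 1, a knock-out on these words gives a $\beta$-ruling set in $\beta\lceil N^{1/\beta}\rceil$ rounds. This is the classical algorithm of [4, 17]. We show that an exponent of order $1/\beta$ is unavoidable.

The graphs of Section 6 are of no use here, because their components have diameter at most two. We use a different adversary, which keeps both the degrees and the output small.

**Lemma 10** *Let $D\ge2$ and $h\ge1$ be integers with $D^h\ge n$. Suppose that a deterministic $T$-round beeping algorithm, with collision detection, outputs an independent set on every graph with node set $[n]$. Then on some graph of maximum degree at most $T(D+1)$ it outputs at most $(T+1)^h$ nodes.*

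**Proof.** For $t=0,\dots,T$ we construct a graph $G_t$ and a partition of $[n]$ with the following property: adding any edges inside the parts to $G_t$ does not change the first $t$ rounds of the execution. We start with the empty graph and a single part.

Given $G_{t-1}$ and its partition, the set of nodes that beep in round $t$ is the same however edges are added inside the parts. Let $X$ be a part and let $S$ be its set of beeping nodes. If $|X|=1$ or $S$ is empty, we do nothing. Otherwise there are two cases.

1. If $|S|\ge2$ and $|S|\ge|X|/D$, we join each $x\in X$ to a node of $S\setminus\{x\}$, using each node of $S$ at most $D$ times. To do so, map $S$ to itself cyclically and spread the at most $(D-1)|S|$ other nodes evenly over $S$.
2. If $|S|=1$ or $|S|<|X|/D$, we replace $X$ by the two parts $S$ and $X\setminus S$, and add a path through $S$. We say that the nodes of $S$ *move* in round $t$.

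All new edges lie inside old parts, and the new partition refines the old one, so the first $t-1$ rounds are unaffected. Each new part is a singleton, or contains no beeping node, or consists of nodes that already have a beeping neighbor. Further edges inside the new parts therefore do not change round $t$ either. Each degree has grown by at most $D+1$.

The output on $G_T$ contains at most one node of each final part. Otherwise we could join two of its nodes by an edge without changing the output.

It remains to count the parts. A move takes a node either to a singleton, after which it never moves again, or to a part that is smaller by a factor of more than $D$. Since $D^h\ge n$, a node moves at most $h$ times. Two nodes in different final parts have different sets of rounds in which they moved, because exactly one of them moved in the round that separated them. The number of parts is thus at most $\sum_{i\le h}\binom Ti\le(T+1)^h$. ∎

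**Theorem 4** *Let $n\ge2$. A deterministic beeping algorithm that computes a $\beta$-ruling set in $T$ rounds on every graph with node set $[n]$ satisfies $T\ge\frac14n^{1/(6\beta)}$, even with collision detection.*

**Proof.** Apply Lemma 10 with $h=2\beta$ and $D=\lceil n^{1/(2\beta)}\rceil$, so that $D+1\le3n^{1/(2\beta)}$. In the resulting graph, at most $(T(D+1)+1)^\beta\le(T+1)^\beta(D+1)^\beta$ nodes lie within distance $\beta$ of any given node. Hence

$$n\le(T+1)^{2\beta}\,(T+1)^\beta(D+1)^\beta\le3^\beta(T+1)^{3\beta}\sqrt n ,$$

which gives $T+1\ge\frac12n^{1/(6\beta)}$. Also $T\ge1$, since for $T=0$ the lemma yields an empty graph with at most one node in the output. So $T\ge(T+1)/2$, and the theorem follows. ∎

For $N$ polynomial in $n$, the knock-out takes polylogarithmic time when $\beta=\Omega(\log n/\log\log n)$, where we cap $\beta$ at $\lceil\log N\rceil$. Theorem 4 shows that no deterministic algorithm does so for $\beta=o(\log n/\log\log n)$.

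## 8 Conclusions and future work

In the fly model, coin flips do more than distinguish identical cells. With unique identifiers and unlimited memory in their place, selecting an MIS takes a number of rounds at least proportional to the degree. On general graphs it cannot be done more than twice as fast as by letting the nodes decide one at a time. Conversely, for identifiers of polynomial size, time proportional to the degree suffices up to polylogarithmic factors.

Several quantitative questions remain. We do not know the leading constant in terms of $n$, which lies between $1/2$ and $1$. We do not know whether $O(\Delta)+\mathrm{polylog}\,N$ rounds suffice, in analogy with Theorem 1. For $\beta$-ruling sets with fixed $\beta\ge2$ and identifiers $1,\dots,n$, the exponent of $n$ lies between $1/(6\beta)$ and $1/\beta$, and its value is open.
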